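\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Low Dimensional Volume Preserving Embeddings via Cramer's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n\geq 2$ points in Euclidean space and an integer $d\geq 2$, we ask how well a linear map into $\RR^d$ can retain the volumes of the simplices they span. We give a short, elementary proof that some linear map distorts the normalized volumes of all nondegenerate simplices with at most $\lfloor d/2\rfloor+1$ vertices by a factor of at most $16\,n^{2/d}\sqrt{d+\ln n}$. For $d=O(\log n)$ this implies a theorem of Zouzias and removes a factor $\sqrt{\log\log n}$ from its bound. The main step uses only Cramer's rule and the boundedness of the Gaussian density.
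\end{abstract}

\section{Introduction}

By the Johnson--Lindenstrauss lemma~\cite{JL84}, $O(\log n)$ dimensions are enough to represent the distances among $n$ Euclidean points almost exactly. One may instead prescribe a smaller dimension $d$ and ask how much distortion is needed. For $3\leq d=O(\log n)$, Matou\v{s}ek~\cite{Mat90} showed that a random projection achieves distortion $O(n^{2/d}\sqrt{(\log n)/d})$. In the same range, Zouzias~\cite[Theorem~1]{Zou10} showed that a linear map can preserve the normalized volumes of all subsets of at most $\lfloor d/2\rfloor$ points within a factor $O(n^{2/d}\sqrt{\log n\log\log n})$. The purpose of this note is a simpler proof of the latter result, in the following slightly stronger form.

\begin{theorem}\label{thm:main}
Let $n,d\geq 2$ be integers and let $\Pset\subset\RR^N$ consist of $n$ points. There is a linear map $f:\RR^N\to\RR^d$ such that every affinely independent $S\subseteq\Pset$ with $2\leq |S|\leq\lfloor d/2\rfloor+1$ satisfies
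\[
1\leq\left(\frac{\vol(f(S))}{\vol(S)}\right)^{\frac{1}{|S|-1}}\leq 16\,n^{2/d}\sqrt{d+\ln n}.
\]
Here $\vol$ denotes the $(|S|-1)$-dimensional volume of the convex hull.
\end{theorem}

For $d=O(\log n)$ the right-hand side is $O(n^{2/d}\sqrt{\log n})$. Nothing is lost by omitting affinely dependent sets, since they have volume zero both before and after a linear map.

\medskip
\noindent\textbf{Remark:} Preservation of normalized volumes within a factor $1+\varepsilon$, which requires more dimensions, is the subject of~\cite{Mag02,MZ08}.
\medskip

Taking $|S|=2$ shows that $f$ also preserves distances, although for distances alone Matou\v{s}ek's bound is better by a factor of order $\sqrt d$. For fixed $d$, he also found $n$-point sets that require distortion $\Omega(n^{1/\lfloor (d+1)/2\rfloor})$ in $\RR^d$~\cite{Mat90}. Hence the exponent $2/d$ cannot be lowered when $d$ is even.

As in~\cite{MZ08,Zou10}, we use a Gaussian matrix and a union bound over subsets. The difficulty is to show that a fixed simplex is very unlikely to shrink. The proof in~\cite{Zou10} identifies the squared volume ratio with a product of independent Chi-square variables, compares this product with a single Chi-square variable by a theorem of Gordon~\cite{Gor89}, and then estimates Gamma and incomplete Gamma functions. Tail bounds for the same determinant can also be derived from estimates of its positive and negative moments; see Hanin and Paouris~\cite[Section~9]{HP21}.

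Our argument needs neither the distribution of the determinant nor its moments. We show that if a $d\times s$ matrix has small volume, then some $s-1$ of its rows determine a small parallelepiped that contains all the others. Independent rows seldom behave in this way. The $s-1$ rows are found by maximizing a determinant, a classical device that underlies Auerbach's lemma and the maximal-volume method for matrix approximation~\cite{GZT97}. The exponent in the resulting tail bound is already in~\cite{Zou10}. Our contribution is its derivation, which we have not seen elsewhere.

\section{Preliminaries and Technical Lemmas}

A random matrix is called \emph{Gaussian} if its entries are independent $\mathcal N(0,1)$ variables. For a matrix $A$ with $s$ columns and at least $s$ rows, let
\[
V(A)=\sqrt{\det(A^\top A)}.
\]
The simplex spanned by the origin and the columns of $A$ has $s$-dimensional volume $V(A)/s!$. We use two facts about this quantity:
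\begin{equation}\label{eq:facts}
|\det M|\leq V(A)\ \text{ for every $s\times s$ submatrix $M$ of $A$},
\qquad\quad
s\,V(A)^{2/s}\leq\sum_{i,j}A_{ij}^2 .
\end{equation}
The first follows from the Cauchy--Binet formula $V(A)^2=\sum_M(\det M)^2$. The second is the arithmetic--geometric mean inequality for the eigenvalues of $A^\top A$, whose sum is $\tr(A^\top A)=\sum_{i,j}A_{ij}^2$.

The following standard observation (compare~\cite{MZ08,Zou10}) removes the shape of the simplex from the problem.

\begin{lemma}\label{lem:reduce}
Let $G$ be a $d\times N$ Gaussian matrix and let $S=\{p_0,\dots,p_s\}\subset\RR^N$ be affinely independent, with $1\leq s\leq d$. Then $\vol(G(S))/\vol(S)=V(A)$, where $A$ is a $d\times s$ Gaussian matrix.
\end{lemma}

\begin{proof}
Factor $[p_1-p_0,\dots,p_s-p_0]=UB$, where $U$ has $s$ orthonormal columns and $B$ is an invertible $s\times s$ matrix, and put $A=GU$. Then $s!\vol(S)=|\det B|$ and $s!\vol(G(S))=V(AB)=V(A)\,|\det B|$. The rows of $A$ are independent centered Gaussian vectors with covariance $U^\top U=I_s$.
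\end{proof}

\section{Distance Distortion}

The case of a segment, $s=1$, shows the idea; the next section will cover it again. Here $A$ is a single column and $V(A)$ is its length. If $V(A)\leq t$, then all $d$ entries lie in the interval $[-t,t]$. Each does so independently, with probability at most $2t/\sqrt{2\pi}\leq t$. Therefore $\Prob{V(A)\leq t}\leq t^d$, and the choice $t=n^{-2/d}$ permits a union bound over all pairs of points.

For $s\geq2$ the rows are points of $\RR^s$. A small value of $V(A)$ no longer confines them to a fixed small set, because they may lie near an arbitrary hyperplane through the origin. We therefore let $s-1$ of the rows choose the set that replaces $[-t,t]$.

\section{Proof of Main Theorem}

In the next two lemmas $A$ is a $d\times s$ Gaussian matrix with $1\leq s\leq d$. We begin with contraction.

\begin{lemma}\label{lem:contract}
For every $t>0$,
\[
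\Prob{V(A)\leq t}\leq\binom{d}{s-1}\,t^{\,d-s+1}.
\]
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_d\in\RR^s$ be the rows of $A$, and fix a unit vector $u\in\RR^s$. For each set $I$ of $s-1$ row indices, let $w_I=|\det((x_i)_{i\in I},u)|$. Almost surely all the $w_I$ are positive. The parallelepiped
\[
K_I=\Bigl\{\,\sum_{i\in I}c_ix_i+cu\ :\ |c_i|\leq1,\ |c|\leq t/w_I\Bigr\}
\]
depends only on the rows in $I$, and its volume is $2^{s-1}\cdot(2t/w_I)\cdot w_I=2^st$.

Suppose that $V(A)\leq t$, and choose $I$ to maximize $w_I$. We claim that $K_I$ contains every row $x_j$ with $j\notin I$. Write $x_j=\sum_{i\in I}c_ix_i+cu$ and apply Cramer's rule. Replacing $x_i$ by $x_j$ in the determinant gives
\[
|c_i|\,w_I=w_{(I\setminus\{i\})\cup\{j\}}\leq w_I .
\]
Replacing $u$ by $x_j$ gives an $s\times s$ minor of $A$, so $|c|\,w_I\leq V(A)\leq t$ by~\eqref{eq:facts}. This proves the claim.

It remains to bound the probability that, for some $I$, all rows outside $I$ lie in $K_I$. Fix any $I$ and condition only on the rows in $I$. The other $d-s+1$ rows are independent, with density at most $(2\pi)^{-s/2}\leq2^{-s}$. Hence they all lie in $K_I$ with probability at most $t^{\,d-s+1}$. Summing over the $\binom{d}{s-1}$ sets $I$ completes the proof.
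\end{proof}

Expansion is handled by the usual exponential moment bound, as in~\cite{IM98,DG03}.

\begin{lemma}\label{lem:expand}
For every $b>0$,
\[
\Prob{V(A)\geq b^s}\leq\bigl(2^{d/2}e^{-b^2/4}\bigr)^s .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:facts}, the event implies $\sum_{i,j}A_{ij}^2\geq sb^2$. Each of the $sd$ independent entries satisfies $\mathbb E\exp(A_{ij}^2/4)=\sqrt2$. Apply Markov's inequality to $\exp(\sum_{i,j}A_{ij}^2/4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ be a $d\times N$ Gaussian matrix, and set
\[
a=\tfrac12(2n)^{-2/d},\qquad b=\sqrt{2d+8\ln(2n)} .
\]
Fix an affinely independent $S\subseteq\Pset$ with $|S|=s+1$ and $1\leq s\leq d/2$, and write $\vol(G(S))/\vol(S)=V(A)$ as in Lemma~\ref{lem:reduce}. The restriction on $s$ gives
\[
s(d-s+1)-\tfrac d2(s+1)=(s-1)\bigl(\tfrac d2-s\bigr)\geq0 .
\]
Since $a<1$ and $s\geq1$, Lemmas~\ref{lem:contract} and~\ref{lem:expand} yield
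\begin{align*}
\Prob{V(A)\leq a^s}&\leq2^da^{s(d-s+1)}\leq2^da^{d(s+1)/2}\leq(2n)^{-(s+1)},\\
\Prob{V(A)\geq b^s}&\leq(2n)^{-2s}\leq(2n)^{-(s+1)}.
\end{align*}
For $k\geq2$ there are at most $n^k/2$ subsets of size $k$. So the probability that one of these two events occurs for some $S$ is at most
\[
\sum_{k\geq2}\frac{n^k}{2}\cdot2\,(2n)^{-k}=\frac12 .
\]
Choose $G$ for which none occurs, and let $f(x)=Gx/a$. Dividing by $a$ multiplies $s$-dimensional volumes by $a^{-s}$, so for every $S$ under consideration
\[
1\leq\left(\frac{\vol(f(S))}{\vol(S)}\right)^{1/s}\leq\frac ba
=2\,(2n)^{2/d}\sqrt{2d+8\ln(2n)}\leq16\,n^{2/d}\sqrt{d+\ln n}.
\]
The last step uses $2^{2/d}\leq2$ and $\ln(2n)\leq2\ln n$.
\end{proof}

\end{document}
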